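# Bandits with Partitioned and Delayed Rewards: Optimal Stochastic and Adversarial Regret with One Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multi-armed bandits in which the reward of a pull becomes known gradually, through a decreasing sequence of upper bounds. The model covers temporally-partitioned rewards, arbitrary known functions of partial observations, and delays that depend on the arm and on the reward. We give an algorithm whose only input is the number of arms $K$. Let $\sigma$ be the largest expected amount of unresolved feedback in any round, and let $D$ be the total over $T$ rounds. Against an oblivious adversary, the regret is $O(\sqrt{KT}+\sqrt{D\ln K})$. With stochastic rewards and a unique best arm, it is $O(H)$, where $H=\sum_{i\ne i^*}\ln(eT)/\Delta_i+\sigma\ln K$. Under corruption of total size $C$, it is $O(H+\sqrt{HC})$. Every term in the first two bounds is necessary up to a universal constant. In particular, we prove a matching $\Omega(\sigma\ln K)$ lower bound.

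## 1 Introduction

The outcome of a decision often takes a long time to settle. Romano et al. [2022] modeled this with the multi-armed bandit with temporally-partitioned rewards (TP-MAB), where a pull is paid in installments over the following rounds. Their algorithms assume stochastic rewards and take the maximum delay and a smoothness parameter as input. They left open the case of a generic relationship between the installments and the cumulative reward.

A broader question concerns all forms of late feedback. Delay costs an additive term when rewards are stochastic, and a term that grows with the horizon when they are adversarial [Joulani et al., 2013]. Can a learner that knows neither the regime nor the delays pay only the appropriate price? Existing algorithms for both regimes lose polynomial factors in the stochastic delay term or logarithmic factors in the adversarial bound. Their stochastic guarantees also require each reward to arrive whole, at a time unrelated to its value.

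**Motivating applications.** In playlist recommendation, each skipped song lowers the listening time that a session can still reach. In a clinical trial, each adverse event lowers the best score that a patient can still obtain. In both cases the speed of the feedback depends on the action and on the outcome. The learner also cannot be sure that the population is stationary.

**Original Contributions.** We measure late feedback by a quantity called the *backlog*, and design an algorithm, `TP-RT`, with the following guarantees.

- **Adversarial rewards.** It matches the bound of Zimmert and Seldin [2020] up to a universal constant, including their refinement for excessively long delays.
- **Stochastic rewards.** It has logarithmic regret plus $O(\sigma\ln K)$, and we prove that this additive term is necessary.
- **Corrupted rewards.** Its regret grows with the square root of the corruption.

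The algorithm does not know the horizon, the regime, the corruption, or the backlog. To our knowledge, it is the first to combine the exact adversarial order with logarithmic stochastic regret, even for ordinary sequences of delays.

**Related Works.** Van den Broek et al. [2023] extend the stochastic TP-MAB to more general spreads of the reward. Lancewicki et al. [2021] treat reward-dependent delays in the stochastic regime.

For adversarial rewards, Thune et al. [2019] introduced the skipping of long delays, and Zimmert and Seldin [2020] obtained the optimal order. Van der Hoeven and Cesa-Bianchi [2022] allow arm-dependent delays and note that it is unclear how to skip in that setting. Bar-On and Mansour [2024] allow observations to be revised in both directions. Their bandit bound has extra logarithmic factors and requires a horizon that is polynomially large in the maximum delay.

The closest works address both regimes. Masoudian et al. [2022] obtain a stochastic delay term of order $\sum_{i\neq i^*}\sigma/(\Delta_i\ln K)$, and both of their bounds contain a further term polynomial in $K$. Masoudian et al. [2024] remove the need to know the maximum delay, but retain terms of both kinds. Schlisselberg et al. [2025] are optimal up to logarithmic factors in both regimes, for delays that do not depend on the realized rewards. Appendix A compares the bounds.

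## 2 Problem Formulation

There are $K\ge2$ arms and $T$ rounds. For each round $u$ and arm $i$, the environment generates a *cumulative reward* $r_u^i\in[0,1]$ with mean $\mu_u^i$. It also generates *ceilings*
$$1\ge \bar r^i_{u,u}\ge \bar r^i_{u,u+1}\ge\dots\ge r_u^i .$$
In round $t$ the learner pulls an arm $i_t$. At the end of that round it observes $\bar r^{i_u}_{u,t}$ for every $u\le t$. It need not be told whether a ceiling is final.

The variables belonging to different rounds $u$ are independent of one another and of the learner's randomization. Their joint law within a round is arbitrary and may change with $u$. An oblivious adversary corresponds to deterministic variables. The pseudo-regret is
$$\mathcal R_T=\max_i\sum_{t=1}^T\mu_t^i-\mathbb E\sum_{t=1}^T\mu_t^{i_t}.$$

Fix an arm $i^*$ and numbers $\Delta_i\in(0,1]$ for $i\ne i^*$, and put $\Delta_{i^*}=0$. The *corruption* relative to these gaps is
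$$C=\sum_{t=1}^T\max_i\big|\mu_t^{i^*}-\mu_t^i-\Delta_i\big|.$$
A stochastic environment with a unique best arm has $C=0$ relative to its own gaps.

**Example 1 (TP-MAB).** Let $r_u^i=\sum_jx^i_{u,j}$, where $x^i_{u,j}\in[0,\overline X^i_j]$ is observed at the end of round $u+j-1$, and $\sum_j\overline X_j^i\le1$. The ceiling is the reward collected so far plus the bounds $\overline X_j^i$ of the remaining installments.

**Example 2 (Generic functions).** Let $r_u^i=f(x^i_{u,1},x^i_{u,2},\dots)$ for a known $[0,1]$-valued function $f$. The ceiling is the supremum of $f$ over all continuations of the observed prefix.

**Example 3 (Delayed feedback).** The ceiling equals $1$ before round $u+d_u^i$ and equals $r_u^i$ from that round on. The delay $d_u^i$ may depend on the arm and on the reward.

## 3 The Backlog

**Definition 1.** For $u<t$, let $W_{u,t}=\max_i\mathbb E[\bar r^i_{u,t-1}-r_u^i]$. The *backlog* of a set of rounds $A\subseteq[T]$ at time $t$ is
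$$\sigma_t(A)=\sum_{u\in A,\ u<t}W_{u,t}.$$
We write $\sigma(A)=\max_{t\le T}\sigma_t(A)$ and $D(A)=\sum_{t\le T}\sigma_t(A)$, and omit $A$ when $A=[T]$.

Note that $W_{u,t}$ lies in $[0,1]$ and is nonincreasing in $t$.

For deterministic arm-independent delays, $\sigma$ is at most the largest number of missing observations, and $D$ is at most the total delay. In Example 1 with bounds common to all arms, $\sigma\le\sum_j(j-1)\overline X_j$. Partial feedback thus replaces the maximum delay by the mean lag of the installments. Under the $\alpha$-smoothness of Romano et al., with blocks of length $\phi$, we have $\sigma\le\phi(\alpha+1)/2$.

For a constant delay $d\le T/\ln K$ and $T\ge K$, the adversarial regret is $\Omega(\sqrt{KT}+\sqrt{dT\ln K})$ [Cesa-Bianchi et al., 2016; Zimmert and Seldin, 2020]. In the stochastic regime, the order $\sum_{i\ne i^*}\ln T/\Delta_i$ is needed even without delay [Lai and Robbins, 1985]. We add a lower bound for the backlog. All proofs are in Appendix B.

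**Theorem 1.** *Let $s,q\ge1$ be integers, let $k=\lfloor\log_2K\rfloor$, and let $T\ge sq2^k$. For every policy there is an environment as in Example 3 such that:*

- *the rewards are Bernoulli and i.i.d. over time;*
- *the best arm is unique, and all other arms have gaps in $[1/(qK),1/q]$;*
- *$\sigma\le s$ and $\mathcal R_T\ge sk/4$.*

For $T=sq2^k$ and $s\to\infty$, these environments satisfy $\sum_{i\ne i^*}\ln T/\Delta_i=o(s)$. The cost $\sigma\ln K$ is therefore separate from the cost of exploration. Since $q$ is arbitrary, it does not shrink with the gaps.

## 4 An Algorithm for the TP-MAB Setting

### 4.1 The `TP-RT` Algorithm

`TP-RT` (Temporally-Partitioned rewards with Random Thresholds) attaches a random threshold to each pull. The pull *fails* in the first round in which its ceiling is below the threshold. Only failures affect future decisions.

Given the current parameter $\beta_t>0$, let $V_t(x)$ be the unique $v>0$ satisfying
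$$\sqrt t\,(1-v^{-1/2})+\beta_t\ln v=x.\tag{1}$$
For a nonnegative vector $v$, write $|v|=\sum_iv^i$.

> **Algorithm 1: `TP-RT`**
>
> Set $L=60\ln K$, $S_1=0\in\mathbb R^K$, $B_0=0$, and $\beta_1=1$. For $t=1,2,\dots$:
>
> 1. Let $B_t$ be the smallest $b\ge B_{t-1}$ with $\sum_iV_t(S_t^i-b)\le1$.
> 2. Set $v_t^i=V_t(S_t^i-B_t)$ and $p_t=v_t/|v_t|$.
> 3. Pull $i_t\sim p_t$ and independently draw $\theta_t$ uniformly from $[-1,1]$. Define $\xi_t^i=1-\mathbb 1\{i_t=i\}/p_t^i$.
> 4. Set $Z_t=B_t+\sqrt t\,\big(\sum_i\sqrt{v_t^i}-1\big)+\beta_t|v_t|$ and $\beta_{t+1}=\max\{\beta_t,Z_t/L\}$.
> 5. Observe the ceilings. Set $S_{t+1}=S_t+\sum_u\xi_u$, summing over the pulls $u\le t$ for which $\bar r^{i_u}_{u,t}<\theta_u$ holds for the first time.

The score $S_t^i$ estimates half the regret against arm $i$, and $Z_t$ is a smoothed maximum of the scores. Step 1 is a one-dimensional search over a continuous decreasing function.

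Three features drive the analysis. First, a pull has no influence until it fails, and with probability at least $1/2$ it never fails. This controls the missing feedback even when its timing depends on the arm and the reward.

Second, every coordinate of $\xi_u$ is at most $1$, and the shift $B_t$ only increases. We can therefore compare the actual scores with the completed scores one arm at a time, at a common shift. This avoids factors polynomial in $K$.

Third, the entropy weight $\beta_t$ follows the observed regret. Earlier algorithms of this type tune it to the accumulated delay, which keeps growing even when the environment is benign.

Several ingredients come from earlier work. Equation (1) corresponds to the Tsallis-plus-entropy regularizer of Zimmert and Seldin [2020]. Step 2 is the potential-based rule of Cesa-Bianchi and Lugosi [2003]. Bernoulli rounding of rewards appears in Agrawal and Goyal [2012], and tuning by an observed regret bound appears in de Rooij et al. [2014]. The proof compares the algorithm with an undelayed process, as in György and Joulani [2021], and uses the self-bounding argument of Zimmert and Seldin [2021].

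### 4.2 Regret Guarantees

**Theorem 2.** *There is a universal constant $c$ such that `TP-RT` satisfies both of the following in every environment and for every $T$.*

*(a) The regret is bounded by*
$$\mathcal R_T\le c\Big(\sqrt{KT}+\min_{A\subseteq[T]}\big\{T-|A|+\sqrt{D(A)\ln K}\big\}\Big).$$

*(b) For every choice of $i^*$ and gaps $\Delta_i$, with corresponding corruption $C$,*
$$\mathcal R_T\le c\big(H+\sqrt{HC}\big),\qquad H=\sum_{i\ne i^*}\frac{\ln(eT)}{\Delta_i}+\sigma\ln K .$$

By the lower bounds of Section 3, part (a) with $A=[T]$ has the optimal worst-case order in $K$, $T$, and $D$. Both terms of part (b) with $C=0$ are necessary as well.

The term $\sqrt{C\sigma\ln K}$ is also unavoidable. Run the adversarial lower-bound instance with delay $d$ for $T'\ge\max\{K,d\ln K\}$ rounds, and afterwards keep its best arm optimal with fixed gaps. This gives $C\le2T'$, $\sigma\le d$, and regret $\Omega(\sqrt{T'd\ln K})$.

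Theorem 2 follows from a single data-dependent inequality.

**Theorem 3.** *For any arm $i^*$, define*
$$\Gamma=\mathbb E\sum_{t\le T}\sum_{i\ne i^*}\sqrt{p_t^i/t},\qquad N=\mathbb E\sum_{t\le T}(1-p_t^{i^*}),\qquad \rho_t=\mathbb E\sum_ip_t^i\,|\mu_t^i-\mu_t^{i^*}|.$$
*There is a universal constant $c_0$ such that, for every $A\subseteq[T]$,*
$$\mathcal R_T\le c_0\bigg(\Gamma+\sqrt N+T-|A|+\big(\sigma(A)+\ln(eT)\big)\ln K+\sqrt{\ln K\sum_{t\le T}\sigma_t(A)\rho_t}\bigg).$$

The last term explains why delay has two different prices. Against an adversary, $\rho_t$ can be of order one in every round. In a stochastic environment, $\sum_t\rho_t$ is the regret itself, so this term reduces to an additive $\sigma\ln K$.

## 5 Conclusion and Future Works

One algorithm attains the optimal stochastic and adversarial orders when feedback arrives gradually and its timing may depend on arms and rewards. We have not optimized the constants or evaluated the algorithm empirically.

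Our optimality statements are worst-case given the backlog, and narrower models admit better bounds. For reward-independent delays, the stochastic delay term of Schlisselberg et al. [2025] is smaller than ours. For independent blocks of installments, Romano et al. [2022] gain a factor $1/\alpha$ in the logarithmic term, which our rounding does not preserve. Adapting to these cases remains open. So do extensions to adaptive adversaries and, in Theorem 2(b), to several optimal arms.

## Appendix A: Theoretical Results Summary

The first three rows concern deterministic arm-independent delays. There, $\sigma$ is the largest number of missing observations, $D$ is the total delay, and $d_{\max}$ is the maximum delay. Sums run over suboptimal arms. Constants and skipping refinements are omitted.

| Work | Adversarial regret | Stochastic regret beyond $\sum_i\ln T/\Delta_i$ |
|---|---|---|
| Zimmert and Seldin [2020] | $\sqrt{KT}+\sqrt{D\ln K}$ | No logarithmic bound given |
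| Masoudian et al. [2022] | $\sqrt{KT}+\sqrt{D\ln K}+d_{\max}K^{1/3}\ln K$ | $\sum_i\frac{\sigma}{\Delta_i\ln K}+d_{\max}K^{1/3}\ln K$ |
| Schlisselberg et al. [2025] | $\widetilde O(\sqrt{KT}+\sqrt D)$ | $\frac\sigma K\sum_i\Delta_i$ |
| `TP-RT`, model of Section 2 | $\sqrt{KT}+\sqrt{D\ln K}$ | $\sigma\ln K$ |
| Lower bound, model of Section 2 | $\sqrt{KT}+\sqrt{D\ln K}$ | $\sigma\ln K$ |

## Appendix B: Omitted Proofs

### B.1 Proof of Theorem 1

Label $2^k$ arms by the strings in $\{0,1\}^k$, and draw a string $\omega$ uniformly. The *level* $j(i)$ of a labeled arm is the first position where its label differs from $\omega$, with $j(\omega)=\infty$. Any remaining arms have level $1$.

Put $\varepsilon_j=2^{-j}/q$ and $\varepsilon_\infty=0$. For independent uniform variables $\eta_u$ on $(0,1)$, set
$$r_u^i=\mathbb 1\{\eta_u>\varepsilon_{j(i)}\}.$$
Given $\omega$, the best arm is $\omega$, and arm $i$ has gap $\varepsilon_{j(i)}$.

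Let $n_0=0$ and $n_j=s/\varepsilon_j$. For $j\in[k]$, phase $j$ consists of the rounds $n_{j-1}<t\le n_j$. At the start of such a round, the reward $r_u^i$ with $u<t$ is still hidden if and only if $j(i)\ge j$ and $\eta_u\le\varepsilon_j$. After phase $k$, nothing is hidden. A revealed reward stays revealed, so this rule defines valid delays. In phase $j$ we have $\sigma_t\le t\varepsilon_j\le s$.

Consider a round $t$ in phase $j$. The first $j-1$ bits of $\omega$ determine which arms have level below $j$, and their levels. For every other arm, the revelation times so far depend only on the $\eta_u$, and all revealed rewards equal $1$. Hence, given the first $j-1$ bits, $i_t$ is independent of bit $j$.

It follows that $j(i_t)\le j$ with probability at least $1/2$, so the round costs at least $\varepsilon_j/2$ in expectation. Phase $j$ has at least $n_j/2$ rounds and therefore costs at least $s/4$. Summing over phases and choosing the worst $\omega$ proves the theorem. ∎

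### B.2 Two Lemmas

Let $a_u$ be the round in which pull $u$ fails, with $a_u=\infty$ if it never does. Let $y_u=\mathbb 1\{r_u^{i_u}<\theta_u\}$. Then $a_u<\infty$ implies $y_u=1$.

Let $\zeta_u$ collect the environment's variables of round $u$, the threshold $\theta_u$, and a uniform variable used to sample $i_u$. The $\zeta_u$ are independent. We use two filtrations:

- $\mathcal F_t$ is generated by $\zeta_1,\dots,\zeta_{t-1}$.
- $\mathcal G_t\subseteq\mathcal F_t$ is generated by the record of failures $\mathcal H_t=\{(u,a_u,i_u):a_u<t\}$.

By induction, $S_t,B_t,\beta_t,v_t,p_t,Z_t$ are functions of $\mathcal H_t$. In particular, they take finitely many values. Direct calculation gives
$$\langle v_t,\xi_t\rangle=0,\qquad \mathbb E[y_t\xi_t^i\mid\mathcal F_t]=\frac{\mu_t^i-\langle p_t,\mu_t\rangle}{2},\qquad \mathbb E[(\xi_t^i)^2\mid\mathcal F_t]=\frac{1-p_t^i}{p_t^i}.\tag{2}$$

**Lemma 1.** *For all $u<t$ and all arms $i$,*
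$$\mathbb P(i_u=i,\ y_u=1,\ a_u\ge t\mid\mathcal G_t)\le p_u^iW_{u,t}.$$

*Proof.* Run the algorithm a second time with the same variables $\zeta$, but never report a failure of pull $u$. Its record $\mathcal H'_t$ is a function of $(\zeta_s)_{s\ne u}$. The vector $p_u$ is the same in both runs. On $\{a_u\ge t\}$ we have $\mathcal H_t=\mathcal H_t'$.

The event in the statement is $E=\{i_u=i,\ r_u^i<\theta_u\le\bar r^i_{u,t-1}\}$. Given $(\zeta_s)_{s\ne u}$, its probability is at most $p_u^iW_{u,t}/2$. The event $\{\theta_u\le0\}$ has conditional probability $1/2$ and implies $a_u=\infty$. For any function $f\ge0$, we obtain
$$
\begin{aligned}
\mathbb E[f(\mathcal H_t)\mathbb 1_E]
&=\mathbb E[f(\mathcal H'_t)\mathbb 1_E]\le\tfrac12W_{u,t}\,\mathbb E[f(\mathcal H_t')p_u^i]\\
&=W_{u,t}\,\mathbb E[f(\mathcal H_t')p_u^i\mathbb 1\{\theta_u\le0\}]\le W_{u,t}\,\mathbb E[f(\mathcal H_t)p_u^i].
\end{aligned}
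$$
Since $p_u^i$ is $\mathcal G_t$-measurable, the claim follows. ∎

For $w\in[0,\infty)^K$, let $h(w)=\sum_i(2\sqrt{w^i}-w^i)-1$ and $g(w)=\sum_iw^i\ln(e/w^i)$. Define the convex potential
$$\Phi_t(s)=\max_{w\ge0}\big\{\langle w,s\rangle+\sqrt t\,h(w)+\beta_tg(w)+B_t(1-|w|)\big\}.$$
Set $\beta_0=0$, $S_0=0$, and $Z_0=\Phi_0(0)=0$. Let $Z^*=\max_{t\le T}Z_t$.

**Lemma 2.** *The following hold for $t\geq1$.*

1. *The maximizer is $w=\nabla\Phi_t(s)$, with $w^i=V_t(s^i-B_t)$. Moreover, $Z_t=\Phi_t(S_t)\ge\max_iS_t^i$.*
2. *We have $0<V_t'\le\min\{V_t/\beta_t,\ 2V_t^{3/2}/\sqrt t\}$.*
3. *For any $s,s'$ and $w=\nabla\Phi_t(s')$,*
$$
\begin{aligned}
\Phi_t(s')\le{}&\Phi_{t-1}(s)+\langle w,s'-s\rangle+2\sum_{i\ne i^*}\sqrt{w^i/t}\\
&+(1+|w|\ln K)(\beta_t-\beta_{t-1})+(1-|w|)(B_t-B_{t-1}).
\end{aligned}
$$
4. *If $B_t>B_{t-1}$, then $|v_t|=1$. Also, $B_T\le Z^*$ and $\beta_T\le1+Z^*/L$.*

*Proof.* (1) The objective is separable and strictly concave. Its first-order condition is Equation (1) with $x=s^i-B_t$. Substituting this condition gives
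$$\Phi_t(s)=B_t+\sqrt t\Big(\sum_i\sqrt{w^i}-1\Big)+\beta_t|w|.$$
Evaluating the objective at a unit coordinate vector gives $\Phi_t(s)\ge s^i$.

(2) Differentiating Equation (1) gives $1/V_t'=\sqrt t/(2V_t^{3/2})+\beta_t/V_t$.

(3) Bound $\Phi_{t-1}(s)$ from below by its objective at $w$, and subtract. Then use three inequalities. First, $\sqrt t-\sqrt{t-1}\le1/\sqrt t$. Second, $h(w)\le2\sum_{i\ne i^*}\sqrt{w^i}$, because $2\sqrt x-x\le1$. Third, $g(w)\le1+|w|\ln K$, because $x\ln(e/x)\le1/K+x\ln K$.

(4) The first claim follows from continuity and the minimality of $B_t$. In such a round $\sum_i\sqrt{v_t^i}\ge1$, so $Z_t\ge B_t$. Applying this to the last increase of $B_t$ gives $B_T\le Z^*$. The bound on $\beta_T$ follows from its update. ∎

### B.3 Proof of Theorem 3

Fix $A$. In this proof, $\sigma_t$ and $\sigma$ denote $\sigma_t(A)$ and $\sigma(A)$. Fix an integer
$$n\ge8\sigma+\ln T+2,$$
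which is used only in the analysis. Put $\gamma_t=\sum_{i\ne i^*}\sqrt{p_t^i/t}$, so that $\Gamma=\mathbb E\sum_t\gamma_t$. Recall that $v_t^i\le p_t^i$ and $\xi_t^i\le1$.

**Overall proof idea.** While $\beta_t<n$, the tuning rule itself bounds the observed regret. Once $\beta_t\ge n$, we add the pending failures to the scores and analyze the completed scores, which suffer no delay.

**First step: completed scores.** Define the following recursively. Let $P_t$ be the set of *tracked* rounds $u<t$ with $y_u=1$ and $a_u\ge t$, and let $m_t=|P_t|$. Round $t$ is tracked if $t\in A$ and $m_t<n$. Its indicator $\chi_t$ is $\mathcal F_t$-measurable. By induction,
$$m_{t+1}\le m_t+\chi_t\le n.\tag{3}$$

Let $U$ be the number of untracked rounds. We have $m_t\le\sum_{u\in A,u<t}\mathbb 1\{y_u=1,a_u\ge t\}$. The $u$-th indicator is $\mathcal F_{u+1}$-measurable and has mean at most $W_{u,t}/2$ given $\mathcal F_u$. Hence $\mathbb Ee^{m_t}\le e^{(e-1)\sigma_t/2}\le e^\sigma$, and $\mathbb P(m_t\ge n)\le1/T$. Therefore
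$$\mathbb EU\le T-|A|+1.\tag{4}$$

Define
$$M_t^i=\sum_{u\in P_t}\frac{\mathbb 1\{i_u=i\}}{p_u^i},\qquad \tilde S_t=S_t+\sum_{u\in P_t}\xi_u,$$
so that $\tilde S_t^i=S_t^i+m_t-M_t^i$. Let $\tilde Z_t=\Phi_t(\tilde S_t)$ and $\tilde v_t=\nabla\Phi_t(\tilde S_t)$. Lemma 1 gives
$$\mathbb E[M_t^i\mid\mathcal G_t]\le\sigma_t,\qquad\mathbb E[m_t\mid\mathcal G_t]\le\sigma_t.\tag{5}$$

By Equation (2), the regret against arm $i$ equals $2\,\mathbb E\sum_{u\le T}y_u\xi_u^i$. By Equation (3), at most $n+U$ terms with $y_u=1$ are absent from $S_T^i$, and each is at most $1$. Lemma 2(1) now yields
$$\mathcal R_T\le2\,\mathbb E[Z^*+n+U].\tag{6}$$

**Second step: the initial rounds.** Let $\tau$ be the first $t\le T$ with $\beta_t\ge n$, or $T+1$ if there is none. Then $\tau\ge2$. For $t\le\tau-2$ we have $Z_t\le L\beta_{t+1}<Ln$.

At most $n+U$ pulls fail in any one round. Apply Lemma 2(3) with $s'=S_t$ and $s=S_{t-1}$. Its last term vanishes by Lemma 2(4), so
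$$Z_t\le Z_{t-1}+n+U+2\gamma_t+(1+\ln K)(\beta_t-\beta_{t-1}).$$
Using this at most twice shows that, for every $t\le\min\{\tau,T\}$,
$$Z_t\le Y:=(L+2)n+2U+2\sum_{u\le T}\gamma_u+(1+\ln K)\beta_T.\tag{7}$$

**Third step: the remaining rounds.** Let $\tau\le t\le T$. By Lemma 2(2), $\ln V_t$ is increasing and $(1/n)$-Lipschitz. Thus $v_t^ie^{-M_t^i/n}\le\tilde v_t^i\le v_t^ie^{m_t/n}$. Since $m_t\le n$, this implies
$$\tilde v_t^i\le e\,v_t^i,\qquad-\frac{v_t^iM_t^i}{n}\le\tilde v_t^i-v_t^i\le\frac{2v_t^im_t}{n}.\tag{8}$$
Convexity of $\Phi_t$, applied at $S_t$ and at $\tilde S_t$, gives
$$Z_t-\langle v_t,M_t\rangle\le\tilde Z_t\le Z_t+en.\tag{9}$$

For every $t$, define
$$S_t^+=\tilde S_t+\chi_ty_t\xi_t,\qquad\delta_t=\mathbb 1\{t\ge\tau\}\,\chi_ty_t\langle\tilde v_t,\xi_t\rangle.$$
By Equation (3), coordinate $i$ is at most $S_t^i+n$ along the segment from $\tilde S_t$ to $S_t^+$. For $t\ge\tau$, the corresponding weight is therefore at most $ep_t^i$. Taylor's theorem and Lemma 2(2) give
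$$\Phi_t(S_t^+)\le\tilde Z_t+\delta_t+\frac{e^{3/2}}{\sqrt t}\sum_i(p_t^i)^{3/2}(\xi_t^i)^2.\tag{10}$$

The difference $\tilde S_{t+1}-S_t^+$ is the sum of $\xi_u$ over the untracked pulls that fail in round $t$. Let $k_t$ be their number, so that $\sum_tk_t\le U$. For $\tau\le t<T$, Lemma 2(3) and Equation (8) yield
$$
\begin{aligned}
\tilde Z_{t+1}\le{}&\Phi_t(S_t^+)+ek_t+2\sqrt e\,\gamma_{t+1}+(1+e\ln K)(\beta_{t+1}-\beta_t)\\
&+\frac{\langle v_{t+1},M_{t+1}\rangle}{n}(B_{t+1}-B_t).
\end{aligned}\tag{11}
$$
For the last term, note that $B_{t+1}>B_t$ implies $|v_{t+1}|=1$. In that case Equation (8) gives $1-|\tilde v_{t+1}|\le\langle v_{t+1},M_{t+1}\rangle/n$.

Sum Equations (10) and (11), starting from $\tilde Z_\tau\le Y+en$. Together with Equations (7) and (9), this proves that
$$Z_t\le X+\langle v_t,M_t\rangle\qquad\text{for all }t\le T,\tag{12}$$
where
$$X=Y+e(n+U)+2\sqrt e\sum_{t\le T}\gamma_t+(1+e\ln K)\beta_T+X_1+X_2+X_3$$
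and
$$
\begin{aligned}
X_1&=\sum_{t\le T}\frac{e^{3/2}}{\sqrt t}\sum_i(p_t^i)^{3/2}(\xi_t^i)^2,\\
X_2&=\sum_{t\le T}\frac{\langle v_t,M_t\rangle}{n}(B_t-B_{t-1}),\\
X_3&=\max_{t\le T}\Big|\sum_{u\le t}\delta_u\Big|.
\end{aligned}
$$

**Fourth step: expectations.** We have $\sum_i\sqrt{p_t^i}(1-p_t^i)\le2\sum_{i\ne i^*}\sqrt{p_t^i}$. Equation (2) therefore gives $\mathbb EX_1\le2e^{3/2}\Gamma\le9\Gamma$.

The variables $v_t$, $B_t$, and $B_{t-1}$ are $\mathcal G_t$-measurable. Equation (5) and Lemma 2(4) give
$$\mathbb EX_2\le\frac\sigma n\,\mathbb EB_T\le\frac18\,\mathbb EZ^*.$$

To bound $X_3$, let $\bar\delta_t=\mathbb E[\delta_t\mid\mathcal F_t]$. Since $\langle v_t,\xi_t\rangle=0$, we may replace $\tilde v_t$ by $\tilde v_t-v_t$ in the definition of $\delta_t$. Equations (2) and (8) then imply
$$|\bar\delta_t|\le\frac1{2n}\sum_ip_t^i\,(2m_t+M_t^i)\,\big|\mu_t^i-\langle p_t,\mu_t\rangle\big|.$$
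Only $m_t$ and $M_t^i$ on the right are not $\mathcal G_t$-measurable. Moreover, the triangle inequality gives
$$\sum_ip_t^i\big|\mu_t^i-\langle p_t,\mu_t\rangle\big|\le2\sum_ip_t^i|\mu_t^i-\mu_t^{i^*}|.$$
By Equation (5), $\mathbb E|\bar\delta_t|\le3\sigma_t\rho_t/n$.

For $t\ge\tau$, the ratios $z^i=\tilde v_t^i/p_t^i$ lie in $[0,e]$, and $\langle\tilde v_t,\xi_t\rangle=\langle p_t,z\rangle-z^{i_t}$. Consequently,
$$\mathbb E[\delta_t^2\mid\mathcal F_t]\le\sum_ip_t^i(z^i-z^{i^*})^2\le e^2(1-p_t^{i^*}).$$
Doob's $L^2$ inequality for the martingale $\sum_u(\delta_u-\bar\delta_u)$ gives
$$\mathbb EX_3\le\frac3n\sum_{t\le T}\sigma_t\rho_t+2e\sqrt N.$$

The total coefficient of $\beta_T$ in $X$ is $2+(1+e)\ln K\le7\ln K$. By Lemma 2(4) and $L=60\ln K$, we have $7\beta_T\ln K\le7\ln K+Z^*/8$. Collecting these bounds yields
$$\mathbb E[X+n]\le G+\tfrac14\mathbb EZ^*,\tag{13}$$
where
$$G=(L+6)n+5\,\mathbb EU+15\Gamma+6\sqrt N+7\ln K+\frac3n\sum_{t\le T}\sigma_t\rho_t.$$

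**Final step: the running maximum.** Fix $b>0$, and let $\nu$ be the first round with $Z_\nu>b$. Then $\{\nu=t\}\in\mathcal G_t$. By Equation (5) and Markov's inequality,
$$\mathbb P\big(\langle v_t,M_t\rangle\le n\mid\mathcal G_t\big)\ge\tfrac12.$$
If $\nu=t\le T$ and $\langle v_t,M_t\rangle\le n$, Equation (12) gives $X+n>b$. Summing over $t\le T$, we obtain
$$\mathbb P(Z^*>b)\le2\,\mathbb P(X+n>b).$$
Integrating over $b$ and using Equation (13) gives $\mathbb EZ^*\le2G+\frac12\mathbb EZ^*$. Since $Z^*$ takes finitely many values, $\mathbb EZ^*\le4G$. Equation (6) then gives $\mathcal R_T\le10G$.

The theorem follows from Equation (4) and the choice
$$n=\Bigg\lceil8\sigma+\ln T+2+\sqrt{\frac{\sum_{t\le T}\sigma_t\rho_t}{\ln K}}\Bigg\rceil .$$
This choice is valid because the $\rho_t$ are deterministic and the algorithm does not depend on $n$. ∎

### B.4 Proof of Theorem 2

**(a)** We have $\Gamma\le2\sqrt{KT}$, $N\le T$, $\rho_t\le1$, and $\ln(eT)\ln K\le2\sqrt{KT}$. Fix $A$. If $D(A)=0$, Theorem 3 gives the claim directly.

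Otherwise, set $\lambda=\sqrt{D(A)/\ln K}$ and $A'=\{u\in A:\sigma_u(A)\le\lambda\}$. Then
$$|A\setminus A'|\le D(A)/\lambda=\sqrt{D(A)\ln K}.$$
If $u$ is the last element of $A'$ before $t$, monotonicity of $W$ gives $\sigma_t(A')\le\sigma_u(A)+1\le\lambda+1$. If there is no such element, then $\sigma_t(A')=0$. Hence
$$\sigma(A')\ln K\le\sqrt{D(A)\ln K}+\ln K.$$
Since also $D(A')\le D(A)$, applying Theorem 3 to $A'$ proves part (a).

**(b)** Let $Q=\mathbb E\sum_t\sum_ip_t^i\Delta_i$. The definition of $C$ gives
$$Q\le\mathcal R_T+C,\qquad\sum_t\rho_t\le Q+C.$$
By Cauchy–Schwarz and $\sum_{t\le T}1/t\le\ln(eT)$, we have $\Gamma\le\sqrt{HQ}$. We also have $N\le Q/\min_{i\ne i^*}\Delta_i\le HQ$. Finally, $\ln K\le K-1$ and $\Delta_i\le1$ imply $(\sigma+\ln(eT))\ln K\le H$.

Theorem 3 with $A=[T]$ therefore gives
$$\mathcal R_T\le c_0H+3c_0\sqrt{H(\mathcal R_T+2C)}.$$
We may assume $\mathcal R_T\ge0$. The inequality $3c_0\sqrt{H\mathcal R_T}\le\frac12\mathcal R_T+\frac92c_0^2H$ then yields
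$$\mathcal R_T\le(2c_0+9c_0^2)H+6c_0\sqrt{2HC}.\qquad∎$$
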